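# Hybrid Probability-Possibility Functions Minimize Average Imprecision for Given Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Dubois, Guillaume and Rico proved that weights in $[0,1]$ on a finite set, with sum at least 1, are the singleton values of exactly one hybrid probability-possibility function. Their uniqueness result presupposes the hybrid form. Here we derive this form. Among all coherent upper probabilities with the given singleton values, the hybrid function is the unique minimizer of average imprecision. It also minimizes the average upper probability of the events of each size. Near-minimizers are close to it in mean absolute distance, with a constant of optimal order. We also prove a converse. On three or more states, exactly two families of upper probabilities contain one member for each weight vector and are closed under merging states and taking components of mixtures: the hybrid family and the pari-mutuel family.

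**Keywords:** possibility theory, coherent upper probabilities, decomposable measures, elicitation.

## 1. Introduction

An expert who describes uncertainty often supplies one weight per state. When the weights sum to 1 they can be read as probabilities, and when their maximum is 1, as possibilities. The hybrid functions of Dubois, Pap and Prade [5] lie between these two cases. They are mixtures $\alpha\Pi+(1-\alpha)P$ of a possibility and a probability measure in which every probable state is fully possible. They were obtained by studying which decomposable measures allow compound lotteries to be reduced.

The closest result to ours is Theorem 2 of Dubois, Guillaume and Rico [4]. It states that weights with $\max_i\rho_i<1<\sum_i\rho_i$ determine a unique triple $(\alpha,\Pi,P)$. However, many other upper probabilities fit the same weights. Other families, such as the pari-mutuel one [8, 11], are also determined by their weights. So that theorem gives no reason to select the hybrid function unless the family has been chosen beforehand.

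The purpose of this paper is to remove this prior choice. We work with all coherent upper probabilities on a finite set and obtain three results.

* **Optimality.** Given the weights, exactly one upper probability has least average imprecision, and it is the only hybrid one. This statement contains the theorem of [4].
* **Stability.** The mean distance from any other model with these weights to the hybrid one is at most $24c$ times its excess imprecision, where $c$ is the number of probable states. The order $c$ cannot be improved.
* **Converse.** With at least three states, and under two closure requirements, existence and uniqueness for all weights hold only for the hybrid and pari-mutuel families. Unlike in [5], decomposability is not assumed.

Incomplete assessments are usually completed by looking for a least committed model, as in [9]. For singleton weights, the least committed upper probability is the pari-mutuel function. We identify the opposite extreme, and hence the exact amount of average imprecision that the weights force.

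Section 2 fixes the notation. Section 3 proves optimality and stability. Section 4 characterizes hybrid functions by an identity without parameters, which also gives a decomposition on infinite state spaces. Section 5 proves the converse.

## 2. Background on Upper Probabilities and Hybrid Functions

Except in Corollary 7, $S$ is a finite set of $n\ge2$ states. A *capacity* is a monotone set function with $g(\emptyset)=0$ and $g(S)=1$. A (coherent) *upper probability* has the form $g(A)=\max_{P\in\mathcal M}P(A)$, for a nonempty closed set $\mathcal M$ of probability measures. Upper probabilities are subadditive capacities, and they form a convex set.

The *weights* $\rho_i=g(\{i\})$ of an upper probability belong to
$$W=\Big\{\rho\in[0,1]^S:\ \sum_i\rho_i\ge1\Big\}.$$
Let $\mathcal U(\rho)$ be the set of upper probabilities with weights $\rho$. Its greatest element is the *pari-mutuel function*
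$$u_\rho(A)=\min\Big(1,\sum_{i\in A}\rho_i\Big),$$
which is the upper envelope of $\{P:P(\{i\})\le\rho_i\text{ for all }i\}$.

For $F\ne\emptyset$, let $v_F(A)=1$ if $A$ meets $F$, and $v_F(A)=0$ otherwise. Every capacity has a unique expansion $g=\sum_Fm(F)v_F$. It is a *plausibility function* if $m\ge0$, and the sets with $m(F)>0$ are then called *focal*.

The lower probability of $A$ is $1-g(A^c)$. We define the *average imprecision* and the *mean distance* by
$$I(g)=2^{-n}\sum_{A\subseteq S}\big(g(A)+g(A^c)-1\big),\qquad d(g,h)=2^{-n}\sum_{A\subseteq S}|g(A)-h(A)|.$$
Up to normalization, these are a standard linear imprecision index [3] and the distance used by Baroni and Vicig [2].

A function $h=\alpha\Pi+(1-\alpha)P$ is *hybrid* if $\alpha\in[0,1]$, $\Pi$ is a possibility measure, $P$ is a probability measure, and $P(A)>0$ implies $\Pi(A)=1$. We write $\pi$ and $p$ for the two distributions, and $x^\pm=\max(\pm x,0)$. The definition gives
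$$\min(h,\alpha)=\alpha\Pi,\qquad (h-\alpha)^+=(1-\alpha)P. \tag{1}$$
If $h(A)<1$ and $h(A^c)<1$, then both events have positive probability, so
$$\alpha=h(A)+h(A^c)-1. \tag{2}$$

Hybrid functions are plausibility functions. A plausibility function is hybrid whenever any two of its focal sets are nested or are both singletons. Indeed, the larger focal sets form a chain, which defines $\Pi$. The focal singletons define $P$ and lie in every member of this chain.

Every $\rho\in W$ is the weight vector of some hybrid function. We recall the argument of [4].

* Suppose $\max_i\rho_i=1$. Then $A\mapsto\max_{i\in A}\rho_i$ is hybrid. It is the only solution, because a weight 1 forces $\alpha=1$ or $P$ to be a Dirac measure, and $h$ is a possibility measure in both cases.
* Suppose $\max_i\rho_i<1$. By continuity, $\sum_i(\rho_i-\alpha)^+=1-\alpha$ has a root in $[0,\max_i\rho_i)$. Take $p_i=(\rho_i-\alpha)^+/(1-\alpha)$ and $\pi_i=\min(1,\rho_i/\alpha)$, with $\pi\equiv1$ if $\alpha=0$.

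In the second case, every hybrid representation has $\alpha<1$. Its set of *probable states* is
$$C=\{i:p_i>0\}=\{i:\rho_i>\alpha\},$$
and $c=|C|$ is at least 2. In the first case we put $c=1$.

## 3. Elicitation from Weights without the Hybrid Assumption

The set $\mathcal U(\rho)$ need not have a least element.

**Example 1** Let $\rho=(\frac12,\frac12,\frac12)$. The function $\frac12(v_{\{1,2\}}+v_{\{3\}})$ and its permuted copies belong to $\mathcal U(\rho)$. A least element would therefore give the value $\frac12$ to all three pairs. This is impossible, since the probabilities of the pairs always sum to 2. The function above gives the pairs the values $\frac12,1,1$. The hybrid function gives each pair the value $\frac34$, which is smaller on average.

We show that this comparison of averages holds in general. Until Theorem 4, fix $\rho\in W$ with $\max_i\rho_i<1$, any hybrid function $h=\alpha\Pi+(1-\alpha)P$ in $\mathcal U(\rho)$, and any $g\in\mathcal U(\rho)$. Put $e=g-h$. If $A$ misses $C$, then $h(A)$ is the largest weight in $A$. Monotonicity of $g$ thus gives
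$$e(A)\ge0\quad\text{if }A\cap C=\emptyset. \tag{3}$$

For each $i\in C$, coherence provides a probability measure $P_i\le g$ with $P_i(\{i\})=\rho_i$. With $\delta_i$ the Dirac measure at $i$, define
$$r_i=g-P_i\ge0,\qquad t_i=P_i(S\setminus C),\qquad D_i=P_i-\alpha\delta_i-(1-\alpha)P.$$
We write $D_i(s)$ for $D_i(\{s\})$. The signed measure $D_i$ is nonnegative outside $C$, and
$$D_i(i)=0,\qquad D_i(S\setminus C)=t_i,\qquad D_i(C\setminus\{i\})=-t_i. \tag{4}$$
When $i\in A\cap C$ we have $h(A)=\alpha+(1-\alpha)P(A)$, and hence
$$e(A)=r_i(A)+D_i(A). \tag{5}$$

The next lemma averages (5) over the probable states of a random event. Averaging over subsets is familiar from Han's inequalities [7], which concern entropy and extend to submodular functions. No submodularity is needed here.

**Lemma 1** *Let $R$ be a random subset of $S$ whose law is invariant under permutations, and let $N=|R\cap C|$. Then*
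$$E[e(R)]=E\big[e(R)1_{N=0}\big]+\sum_{i\in C}E\Big[\frac{1_{i\in R}}{N}\,r_i(R)\Big]+\gamma\sum_{i\in C}t_i \tag{6}$$
*for some $\gamma\ge0$, with the convention $0/0=0$. All three terms are nonnegative. If $R$ is uniform on $2^S$, one can take $\gamma\ge1/(8c^2)$.*

**Proof** When $N\ge1$, average (5) over the $N$ elements of $R\cap C$. This gives (6) with the last term replaced by $\sum_{i\in C}E[1_{i\in R}D_i(R)/N]$.

By invariance, $E[1_{i,j\in R}/N]$ has the same value $a$ for all distinct $i,j\in C$. If $C=S$, then $t_i=0$ and the remaining sum vanishes by (4), so any $\gamma$ will do.

Otherwise, $E[1_{i,s\in R}/N]$ has the same value $b$ for all $i\in C$ and $s\notin C$. By (4),
$$E\big[1_{i\in R}D_i(R)/N\big]=(b-a)t_i.$$
Put $\gamma=b-a$, and fix distinct $i,j\in C$ and $s\notin C$. Sets containing both $j$ and $s$ contribute equally to $a$ and $b$. If a set contains $s$ but not $j$, exchanging these two states preserves its probability and raises $N$ by one. Therefore
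$$\gamma=E\Big[1_{i,s\in R,\ j\notin R}\Big(\frac1N-\frac1{N+1}\Big)\Big]\ge0.$$
For uniform $R$, the event in this formula has probability $1/8$, and $N(N+1)\le c^2$ on it. Finally, the first term of (6) is nonnegative by (3). ∎

Taking $R$ uniform among the sets of size $k$ gives the following.

**Proposition 2** *For every $k$, $\ \sum_{|A|=k}g(A)\ge\sum_{|A|=k}h(A)$.*

The difference $e$ can take both signs, so a small mean does not by itself make $e$ small. We now bound the possible cancellation.

**Proposition 3** *We have $d(g,h)\le24c\,\big(I(g)-I(h)\big)$.*

**Proof** Let $R$ be uniform on $2^S$, and put $\Delta=E[e(R)]=\frac12(I(g)-I(h))$. Let $\Delta_1$ and $\Delta_2$ be the second and third terms of (6), so that $\Delta_1+\Delta_2\le\Delta$. Put
$$x_i=E[1_{i\in R}\,r_i(R)],\qquad X=\sum_{i\in C}x_i,\qquad \tau=\sum_{i\in C}t_i.$$
Since $N\le c$ and $\gamma\ge1/(8c^2)$,
$$X\le c\Delta_1,\qquad \tau\le8c^2\Delta_2. \tag{7}$$

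*Two probable states.* Fix distinct $i,j\in C$ and let $V=D_i-D_j$. Write $E'$ for expectation conditional on $i,j\in R$, an event of probability $1/4$. On this event, (5) gives $V(R)=r_j(R)-r_i(R)$. Hence
$$E'|V(R)|\le4(x_i+x_j).$$
Under $E'$, the other states belong to $R$ independently with probability $1/2$. So $V(s)=2E'[(2\cdot1_{s\in R}-1)V(R)]$ for $s\ne i,j$. Since $V(S)=0$, we also have
$$2E'[V(R)]=V(i)+V(j)=D_i(j)-D_j(i).$$
It follows that, for $s\ne i,j$,
$$|D_i(s)-D_j(s)|\le8(x_i+x_j),\qquad |D_i(j)-D_j(i)|\le8(x_i+x_j). \tag{8}$$

*Three probable states.* For distinct $i,j,l\in C$, write
$$D_i(j)-D_i(l)=[D_i(j)-D_l(j)]+[D_l(j)-D_j(l)]+[D_j(l)-D_i(l)].$$
Applying (8) to each bracket yields
$$|D_i(j)-D_i(l)|\le16(x_i+x_j+x_l). \tag{9}$$

*Negative parts.* Let $\nu_i=\sum_sD_i(s)^-$. Only the states of $C\setminus\{i\}$ contribute, and the mean of $D_i$ over these states is $\mu_i=-t_i/(c-1)$. Deviations from the mean sum to zero. Using (9), we get
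$$\nu_i\le t_i+\frac12\sum_{j\in C\setminus\{i\}}|D_i(j)-\mu_i|\le t_i+\frac8{c-1}\sum_{(j,l)}(x_i+x_j+x_l),$$
where $(j,l)$ ranges over the ordered pairs of distinct elements of $C\setminus\{i\}$. This last sum is empty when $c=2$. Summing over $i$ gives
$$\sum_{i\in C}\nu_i\le\tau+24(c-2)X.$$

By (3) and (5), $e(R)^-\le\sum_{i\in C}\nu_i1_{i\in R}/N$. By symmetry, $E[1_{i\in R}/N]\le1/c$. With (7), this gives
$$E[e(R)^-]\le8c\Delta_2+24(c-2)\Delta_1.$$
Therefore
$$d(g,h)=\Delta+2E[e(R)^-]\le\big(1+\max(16c,\,48(c-2))\big)\Delta\le48c\Delta.\qquad∎$$

These propositions combine into the main result.

**Theorem 4** *Let $\rho\in W$. The average imprecision $I$ has exactly one minimizer $h_\rho$ on $\mathcal U(\rho)$. It is hybrid, and no other member of $\mathcal U(\rho)$ is hybrid. If $\max_i\rho_i<1<\sum_i\rho_i$, its triple $(\alpha,\pi,p)$ is unique. Moreover, every $g\in\mathcal U(\rho)$ satisfies:*

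*(a) $\ \sum_{|A|=k}g(A)\ge\sum_{|A|=k}h_\rho(A)$ for all $k$;*

*(b) $\ d(g,h_\rho)\le24c\,\big(I(g)-I(h_\rho)\big)$.*

*For every $c\ge2$, there is an instance in which (b) fails when $24c$ is replaced by $(c-1)/2$.*

**Proof** Let $h$ be any hybrid member of $\mathcal U(\rho)$. If $\max_i\rho_i=1$, then $g\ge h$ by monotonicity, and (a) and (b) hold for $h$. Otherwise they hold by Propositions 2 and 3.

By (b), $h$ is the only minimizer of $I$. As $h$ was arbitrary, there is only one hybrid member. If $\max_i\rho_i<1$, then (2) applies to $A=\{i\}$ for $i\in C$, so $h$ determines $\alpha$. If also $\sum_i\rho_i>1$, then $0<\alpha<1$, and (1) determines $\pi$ and $p$.

For the last claim, let $S=C\cup\{z\}$ with $|C|=c$ and $z\notin C$, and let $g=\frac23v_C+\frac13v_{\{z\}}$. Its weights give $\alpha=\frac23-\frac1{3(c-1)}\ge\frac13$, so $C$ is the set of probable states. With $N=|A\cap C|$, we have $e(A)=0$ for $N=0$, and
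$$e(A)=\frac13\Big(1_{z\in A}-\frac{N-1}{c-1}\Big)\quad\text{for }N\ge1.$$
Averaging over $A$ gives
$$d(g,h_\rho)=\frac{1-2^{-c}}6,\qquad I(g)-I(h_\rho)=\frac{1-(c+1)2^{-c}}{3(c-1)}.$$
The ratio of these two numbers exceeds $(c-1)/2$. ∎

Because (a) holds for each size separately, other criteria lead to the same function. One of them is the nonspecificity $H(g)=\sum_Fm(F)\ln|F|$, introduced for belief functions in [6] and extended to sets of probabilities in [1].

**Corollary 5** *Let $g\in\mathcal U(\rho)$.*

1. *$H(g)\ge H(h_\rho)$, with equality only for $g=h_\rho$.*
2. *Suppose $\max_i\rho_i<1$, and let $\alpha$ be the coefficient of $h_\rho$. If $g=\beta g'+(1-\beta)P'$, where $\beta\in[0,1]$, $g'$ is any upper probability and $P'$ is any probability measure, then $\beta\ge\alpha$.*

**Proof** Let $R_t$ contain each state independently with probability $1-\exp(-t)$. Then $E[g(R_t)]=1-\sum_Fm(F)\exp(-t|F|)$. The formula $\ln x=\int_0^\infty(\exp(-t)-\exp(-tx))\,dt/t$ gives
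$$H(g)-H(h_\rho)=\int_0^\infty E\big[g(R_t)-h_\rho(R_t)\big]\frac{dt}t.$$
The integrand is a combination, with positive coefficients, of the differences in (a). If $g\ne h_\rho$, one of these differences is positive by (b). This proves the first claim.

For the second, (a) with $k=n-1$ gives
$$1-\beta\le\sum_i\big(1-g(S\setminus\{i\})\big)\le\sum_i\big(1-h_\rho(S\setminus\{i\})\big)=1-\alpha,$$
where the equality uses $c\ge2$. ∎

So $1-\alpha$ is the largest probabilistic share that any coherent model with these weights can have.

**Example 2** The weights $(0.5,0.5,0.8,0.9)$, considered in [4], give $\alpha=0.7$. The hybrid values of the six pairs are $0.5,\,0.8,\,0.8,\,0.9,\,0.9,\,1$. In every coherent model with these weights, the upper probabilities of the pairs therefore sum to at least $4.9$. The lower probabilities of the four states sum to at most $0.3$. Both bounds are attained by $h_\rho$.

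## 4. A Parameter-Free Expression of Hybrid Functions

The usual rule for the value of a disjoint union involves $\alpha$. This parameter can be eliminated by using the value of the complement. Define
$$\Phi(x,y,z)=\max\Big(x,\ y,\ \min\Big(1,\frac{1+x+y-z}2\Big)\Big).$$

**Proposition 6** *A capacity $g$ on $S$ is hybrid if and only if, for all disjoint $A$ and $B$,*
$$g(A\cup B)=\Phi\big(g(A),\,g(B),\,g((A\cup B)^c)\big). \tag{10}$$

**Proof** Put $Z=(A\cup B)^c$. Let $x,y,z,q$ be the values of $g$ on $A,B,Z,A\cup B$, and let $\theta=(1+x+y-z)/2$.

Suppose $g$ is hybrid. There are two cases.

* Both $P(A)$ and $P(B)$ are positive. Then $x+y=q+\alpha$. If $P(Z)>0$, then $q+z=1+\alpha$, so $\theta=q$. If $P(Z)=0$, then $q=1$ and $z\le\alpha$, so $\theta\ge1$. In both situations (10) holds.
* One of them vanishes, say $P(B)=0$. Then $y\le\alpha$ and $q=\max(x,y)$, so it suffices to show $\min(1,\theta)\le q$. If $P(A)=0$, then $z=1$ and $\theta=(x+y)/2$. If $P(A)=1$, then $q=1$. Otherwise $x+z=1+\alpha$, and $\theta=x+(y-\alpha)/2\le x$.

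Conversely, assume (10). Taking $B=A^c$ shows that $g(A)+g(A^c)\ge1$ for all $A$. For arbitrary disjoint $A$ and $B$ we thus have $1-z\le q$. If $q>x+y$, then (10) gives $q\le\theta\le(q+x+y)/2<q$, which is absurd. So $g$ is subadditive, and its weight vector $\rho$ belongs to $W$.

Let $e=g-h_\rho$, and suppose $\varepsilon=\max_A|e(A)|>0$. Choose $A$ of least size with $|e(A)|=\varepsilon$. Take $i\in A$ and put $B=A\setminus\{i\}$. Both $g$ and $h_\rho$ satisfy (10) for the pair $B,\{i\}$, and $e(\{i\})=0$. Hence
$$|e(A)|\le\max\Big(|e(B)|,\ \frac{|e(B)|+|e(A^c)|}2\Big)<\varepsilon.$$
This contradiction shows that $g=h_\rho$. ∎

The characterization extends to any algebra of events. There, we define hybrid functions as before, with $P$ finitely additive and $\Pi$ a *maxitive* capacity, meaning that $\Pi(A\cup B)=\max(\Pi(A),\Pi(B))$.

**Corollary 7** *Let $g$ be a capacity on an algebra of subsets of an arbitrary set, and suppose that $g$ is not maxitive. Then $g$ is hybrid if and only if it satisfies (10). In that case $\alpha$ and $P$ are unique, and so is $\Pi$ if $\alpha>0$.*

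**Proof** The proof of necessity above did not use finiteness. Assume (10). By Proposition 6, $g$ is hybrid on every finite subalgebra. On one of them it is not maxitive, so there $\alpha<1$ and at least two atoms have positive probability. Hence some event $A_0$ has $g(A_0)<1$ and $g(A_0^c)<1$.

By (2), every finite subalgebra containing $A_0$ has the same coefficient $\alpha=g(A_0)+g(A_0^c)-1\in[0,1)$. Any two events lie in such a subalgebra. By (1), $\min(g,\alpha)$ is therefore maxitive and $(g-\alpha)^+$ is additive on the whole algebra. Normalizing them gives $\Pi$ and $P$. If $\alpha=0$, take $\Pi(A)=1$ for all $A\neq\emptyset$. Clearly $P(A)>0$ implies $\Pi(A)=1$. Uniqueness follows from (1) and (2). ∎

## 5. Families That Can Be Elicited from Weights

We now ask for which families a theorem like that of [4] can hold. Consider three requirements on a family $\mathcal K$ of upper probabilities on $S$.

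* **Elicitability:** for each $\rho\in W$, exactly one member of $\mathcal K$ has weights $\rho$.
* **Merging:** if $g\in\mathcal K$ and $\varphi:S\to S$ is any map, then $A\mapsto g(\varphi^{-1}(A))$ belongs to $\mathcal K$.
* **Unmixing:** if $g_1,g_2$ are upper probabilities and $\lambda g_1+(1-\lambda)g_2\in\mathcal K$ with $0<\lambda<1$, then $g_1,g_2\in\mathcal K$.

Merging covers the passage from states to the consequences of a decision, and includes permutations. Unmixing says that if an admissible model results from drawing one of two models at random, then each of the two is admissible.

Unmixing has a consequence that we use repeatedly. Suppose $g\in\mathcal K$ is a convex combination of upper probabilities $g_1,\dots,g_r$ with positive coefficients. Then *every* convex combination $g'$ of them belongs to $\mathcal K$. Indeed, for small $\varepsilon>0$ we have $g=\varepsilon g'+(1-\varepsilon)g''$, where $g''$ is another convex combination of them.

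We begin with three states, and abbreviate $\{1,2\}$ to $12$, and so on.

**Lemma 8** *If $S=\{1,2,3\}$ and $\mathcal K$ meets the three requirements, then either all its members are hybrid or all are pari-mutuel.*

**Proof** Let $w=\frac12(v_{12}+v_{13}+v_{23}-v_{123})$, the pari-mutuel function with constant weights $\frac12$. Every upper probability $g$ on $S$ is a convex combination of $w$ and the $v_F$. This is known [10], but we need the coefficients.

For $\{i,j,l\}=S$, we have
$$m(l)=1-g(ij)\ge0,\qquad m(ij)+m(123)=\rho_i+\rho_j-g(ij)\ge0. \tag{11}$$
Also $m(ij)\ge0$, because lower probabilities are superadditive. Put $s=m(123)^-$, and define $m'(l)=m(l)$, $m'(ij)=m(ij)-s$ and $m'(123)=m(123)+s$. Then
$$g=2s\,w+\sum_Fm'(F)v_F \tag{12}$$
is a convex combination, and (11) also holds for $m'$.

Now define
$$f_1=\tfrac12(v_3+v_{123}),\qquad f_2=\tfrac12(v_{13}+v_{23}),\qquad f_3=\tfrac12(v_3+v_{12}).$$
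The functions $f_1$ and $f_2$ are distinct and have the same weights, so at most one belongs to $\mathcal K$. By Merging and Elicitability, a member with constant weights is invariant under permutations. Hence $f_3\notin\mathcal K$.

Let $g_0$ be the member with constant weights $\frac23$. The hybrid and pari-mutuel functions with these weights are
$$h_0=\tfrac12v_{123}+\tfrac16(v_1+v_2+v_3),\qquad u_0=\tfrac13(v_{12}+v_{13}+v_{23}).$$
They give each pair the values $\frac56$ and $1$, respectively. The function $g_0$ is constant on pairs, with a value in $[\frac56,1]$ by Theorem 4(a). So it is a convex combination of $h_0$ and $u_0$. By Unmixing and Elicitability, it equals one of them.

* *Case $g_0=h_0$.* Unmixing puts $f_1$ and $\frac14(v_1+v_2+v_3+v_{123})$ in $\mathcal K$. The latter has the same weights as $w$ and differs from it. So $\mathcal K$ contains neither $w$ nor any permuted copy of $f_2$ or $f_3$. Apply Unmixing to (12) for any $g\in\mathcal K$. We find that $s=0$, and that any two focal sets are nested or are both singletons. Thus $g$ is hybrid.
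* *Case $g_0=u_0$.* Unmixing puts $f_2$ in $\mathcal K$, so $f_1\notin\mathcal K$. Suppose some $g\in\mathcal K$ is not pari-mutuel. After a permutation, $g(12)<\min(1,\rho_1+\rho_2)$. By (11), $m'(3)>0$ and $m'(12)+m'(123)>0$. Unmixing then puts $f_3$ or $f_1$ in $\mathcal K$, a contradiction. ∎

**Theorem 9** *Let $n\ge3$. A family of upper probabilities on $S$ satisfies Elicitability, Merging and Unmixing if and only if it is the family of all hybrid functions or the family of all pari-mutuel functions. Only the first consists of plausibility functions, and only the first contains all possibility measures.*

**Proof** The hybrid family satisfies Elicitability by Theorem 4. It satisfies Merging because the images of $\Pi$ and $P$ under a map still satisfy the hybrid condition.

For Unmixing, suppose $h_\rho=\lambda g_1+(1-\lambda)g_2$ with $0<\lambda<1$. Let $h_j$ be the hybrid function with the weights of $g_j$. Then $\lambda h_1+(1-\lambda)h_2\in\mathcal U(\rho)$. Since $I$ is affine, Theorem 4 gives
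$$I(h_\rho)\le\lambda I(h_1)+(1-\lambda)I(h_2)\le\lambda I(g_1)+(1-\lambda)I(g_2)=I(h_\rho).$$
Equality holds throughout, and uniqueness of the minimizer yields $g_j=h_j$.

For the pari-mutuel family, Elicitability and Merging follow from the definition. If $u_\rho=\lambda g_1+(1-\lambda)g_2$, let $u_j\ge g_j$ be the pari-mutuel function with the weights of $g_j$. Then $\lambda u_1+(1-\lambda)u_2$ belongs to $\mathcal U(\rho)$ and dominates its greatest element $u_\rho$. Hence $g_j=u_j$.

Conversely, let $\mathcal K$ meet the three requirements, and fix $T=\{1,2,3\}\subseteq S$. The members whose weights vanish outside $T$ satisfy $g(A)=g(A\cap T)$. They form a family on $T$ that meets the three requirements, so Lemma 8 applies to it.

Take $g\in\mathcal K$ and disjoint events $A,B$. Map $A$ to 1, $B$ to 2 and the other states to 3. By Merging, the image of $g$ belongs to the family on $T$. If that family is hybrid, then $g$ satisfies (10) for all $A,B$, so $g$ is hybrid by Proposition 6. If it is pari-mutuel, then $g(A\cup B)=\min(1,g(A)+g(B))$ for all disjoint $A,B$, so $g$ is pari-mutuel by induction. Thus $\mathcal K$ is contained in one of the two families, and Elicitability makes the inclusion an equality.

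Finally, $w$ is pari-mutuel but is not a plausibility function, and $f_1$ is a possibility measure that is not pari-mutuel. ∎

## 6. Conclusion

On a finite set, the decomposition of Dubois, Guillaume and Rico can be obtained without postulating the hybrid form. It describes the unique coherent model of least average imprecision with the given weights, and every nearly optimal model is close to it in mean distance. The pari-mutuel function is the least precise model with those weights. With at least three states, and under Merging and Unmixing, these two extremes give the only families that can be elicited from weights.

We have determined the stability constant only up to an absolute factor. Its exact value remains open, as does the description of the least imprecise models when some larger events are assessed together with the singletons.
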